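# Matching Bounds for Off-Dynamics Reinforcement Learning When Every Policy Explores

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for online $d$-rectangular linear distributionally robust Markov decision processes (DRMDPs) assume that every policy has feature covariance at least $(c/d)\mathbf I$. We ask how fast one can learn under this assumption when there is little or no perturbation, which is the baseline for measuring the cost of robustness. For horizon $H$ and a large number $K$ of episodes, the unperturbed minimax average suboptimality is
$$\widetilde\Theta\big(\min\{d^{2/3}H^{3/2},\ d^{1/2}H^2\}/\sqrt K\big).$$
This improves on the optimal rate for general linear MDPs by a factor of at least $d^{1/3}$. Attaining it requires deliberate exploration, although every policy is exploratory. We also determine the minimax rate for a general coverage level when $m$ steps are perturbed in total variation with radius $\rho\le 1/(2m)$. Perturbing up to $\sqrt H$ steps does not change the rate. Perturbing all steps can raise it by a factor $d^{1/3}$, so robust learning can be strictly harder than standard learning. The main tool is an elliptical potential lemma restricted to the noisiest factors.

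## 1 Introduction

Off-dynamics reinforcement learning (RL) trains a policy in one environment for use in another. A DRMDP models the difference by an uncertainty set around the training dynamics and scores a policy by its worst-case value (Iyengar, 2005; Nilim and El Ghaoui, 2005). In the $d$-rectangular linear model, each transition is a known mixture of $d$ unknown factor distributions. Each factor may move within a total variation (TV) ball of radius $\rho$.

For this model, Liu, Wang and Xu (2024) proved that their algorithm We-DRIVE-U has average suboptimality $\widetilde O(dH\min\{1/\rho,H\}/\sqrt K)$. They compare this with $dH^{3/2}/\sqrt K$, the minimax rate for standard linear MDPs, and conjecture that the latter is the right rate when $\rho=O(1/H)$.

The two sides of this comparison rest on different assumptions. The robust bound requires *every* policy to have a well-conditioned feature covariance, and the standard rate does not. The assumption also makes it unclear why an algorithm should explore at all. We therefore ask:

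> *When every policy explores, how hard is the unperturbed problem, and does deliberate exploration still help? How much does robustness add to this baseline?*

Our **main contributions** are stated below for coverage $c/d$, a small constant $c$, and large $K$.

- We show that the baseline rate is $\widetilde\Theta(\min\{d^{2/3}H^{3/2},d^{1/2}H^2\}/\sqrt K)$. A polynomial-time algorithm returns a policy with this suboptimality. An elimination algorithm, which is not computationally efficient, achieves it on average over the training episodes.
- We show that deliberate exploration is needed. For $d\le H$, data from an exploratory policy that the learner did not choose can leave error $\Omega(dH^{3/2}/\sqrt K)$.
- We show that perturbing $m$ steps, with $m\rho\le1/2$, adds $H\min\{m\rho,\ d\sqrt{m/K},\ m\sqrt{d/K}\}$ to the minimax rate. For $m=H$, this identifies when the conjectured rate holds under the coverage assumption.

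**Novelty in Algorithm and Hard Instance Design.** Coverage and the law of total variance bound the *sum* of the estimation variances of the $d$ factors. A single factor can use up this budget, but few factors can be very noisy. Our algorithms explore only to learn the $j$ noisiest factors, at a cost proportional to $j$. The other factors contribute $d/\sqrt j$, because the features lie in the simplex. The two costs balance at $j=d^{2/3}$. Our hard instances conceal this many factors by mixing them with one common noise factor.

**Technical Challenges.** The other $d-j$ factors cannot simply be treated as misspecification. That argument multiplies their error by $\sqrt j$ (Lattimore et al., 2020) and returns the rate $d$. We instead split the error by a projection in the geometry of the design matrix. The resulting width is the derivative of a $j\times j$ log-determinant, so it satisfies a potential lemma with $j$ in place of $d$ (Lemma A.4).

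**Notations.** Let $[n]=\{1,\dots,n\}$, $[V]_\alpha=\min\{V,\alpha\}$ and $\|x\|_A^2=x^\top Ax$. The $i$-th unit vector is $\mathbf 1_i$. We write $\mu f$ for the integral of $f$ against $\mu$. The letter $C$ denotes absolute constants, and $\gtrsim$ and $\asymp$ hide such constants.

## 2 Related Work

**Distributionally Robust MDPs.** In tabular models with TV uncertainty, robust learning is no harder than standard learning. This holds with a generative model (Shi et al., 2023), and online when the minimal value vanishes (Lu et al., 2024). The $d$-rectangular model goes back to Goyal and Grand-Clément (2023) and Ma et al. (2022). Liu and Xu (2024b) and Wang et al. (2024) study it offline. Liu and Xu (2024a) gave the first online bound, $\widetilde O(d^2H^2/\sqrt K)$, and noted that it allows radii that vary across steps and factors. Gu et al. (2025) obtain the same order for regularized policies. Our starting point is Liu, Wang and Xu (2024).

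**Linear MDPs and Experimental Design.** Without coverage, linear MDPs (Jin et al., 2020) have minimax rate $dH^{3/2}/\sqrt K$ (Zhou et al., 2021; He et al., 2023). Zhao et al. (2026) give a variance-dependent refinement. The dependence on $d$ falls to $\sqrt d$ with a generative model and anchor states (Yang and Wang, 2019). Diverse contexts can make exploration unnecessary in bandits (Bastani et al., 2021).

We borrow several tools:

- Variance-weighted regression and expansion around the optimal value function follow Zhou et al. (2021), Yin et al. (2022) and He et al. (2023).
- The total variance argument follows Azar et al. (2017).
- Our potential is the classical $D_s$-criterion for estimating a subset of parameters (Kiefer, 1961).
- Building a design through planning calls follows Hazan et al. (2019), and combining it with policy elimination follows Wagenmaker and Jamieson (2022).

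To our knowledge, the rate $d^{2/3}$ and the error decomposition behind it are new.

## 3 Preliminary

The state space $\mathcal S$ and action space $\mathcal A$ are finite, and their sizes do not enter our bounds. Initial states are drawn independently from a distribution $\zeta$. Let $\Pi$ be the set of Markov policies. We write $\mathbb E^\pi$ for expectation under $\pi$ in the nominal environment, and $\phi_h=\phi(s_h,a_h)$. The following are the assumptions of Liu, Wang and Xu (2024, Theorem 5.2), who take $\kappa=c/d$.

**Assumption 3.1 (Simplex features).** A known map $\phi$ takes values in the probability simplex of $\mathbb R^d$. The rewards $r_h=\phi^\top\theta_h\in[0,1]$ are known. The nominal kernel is $P^0_h(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}$, for unknown distributions $\mu_{h,i}$.

**Assumption 3.2 (Fail state).** Some state $s_f$ has zero reward and is absorbing under $P^0$.

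**Assumption 3.3 (Coverage).** For a known $\kappa>0$, we have $\mathbb E^\pi[\phi_h\phi_h^\top]\succeq\kappa\mathbf I$ for all $\pi\in\Pi$ and $h\in[H]$.

Taking traces shows that $\kappa\le1/d$.

At each $(h,s,a)$, the adversary may replace $\mu_{h,i}$ by any distribution within TV distance $\rho_{h,i}$. The radii are known. They vanish outside a set $\mathcal H$ of $m$ steps, and throughout the paper
$$\rho_{h,i}\le\rho,\qquad m\rho\le 1/2. \tag{3.1}$$
The case $m=H$ is the homogeneous model with $\rho\le1/(2H)$. The experiments of Liu, Wang and Xu (2024) use radii of the form $m=1$, $\rho\le1/2$.

Let $V^\pi_h,Q_h^\pi$ be the robust value functions, and let $V_h^\star,Q^\star_h$ be those of a deterministic optimal policy $\pi^\star$. For $V:\mathcal S\to[0,H]$, define
$$\nu_{h,i}(V)=\max_{\alpha\in[0,H]}\{\mu_{h,i}[V]_\alpha-\rho_{h,i}\alpha\}.$$
The robust Bellman equations and TV duality (Liu and Xu, 2024a, Sections 3 and 4) give
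$$Q_h^\pi=r_h+\phi^\top\nu_h(V^\pi_{h+1}),\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}Q^\pi_h(s,a),\qquad V_h^\star(s)=\max_aQ_h^\star(s,a).$$
Directly from the definition of $\nu$,
$$\mu_{h,i}V-\rho_{h,i}H\le\nu_{h,i}(V)\le\mu_{h,i}V,\qquad \nu_{h,i}(V)-\nu_{h,i}(V')\le\mu_{h,i}(V-V')_+ . \tag{3.2}$$

Put $J(\pi)=\zeta V_1^\pi$ and $\mathrm{SubOpt}(\pi)=J(\pi^\star)-J(\pi)$. A learner plays $\pi^1,\dots,\pi^K$ in the nominal environment, choosing $\pi^k$ before episode $k$ starts. Its expected average suboptimality is
$$\mathbb E\,\mathrm{AveSubopt}(K)=\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{SubOpt}(\pi^k).$$
Our rates are expressed through
$$R_0(n)=\frac{H^{3/2}}{\sqrt n}\min\Big\{d,\ \kappa^{-2/3},\ \sqrt{H/\kappa}\Big\},\qquad R_1(n)=\frac H{\sqrt n}\min\Big\{\frac{\sqrt m}\kappa,\ \frac m{\sqrt\kappa}\Big\},$$
$$R^\star=R_0(K)+\min\{m\rho H,\ R_1(K)\}.$$

## 4 Algorithm Design

Let $C_0,C_1$ be sufficiently large absolute constants, and set
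$$\iota=\log\frac{4dHK}\kappa,\qquad n_0=\Big\lceil \frac{C_0dH^5\iota}{\kappa^3}\Big\rceil,\qquad T=\Big\lceil\frac{6H}\kappa\Big\rceil,\qquad j=\min\{d,\lceil\kappa^{-2/3}\rceil\}.$$

### 4.1 Variance-Weighted Value Iteration on a Grid

A *data set* consists of $n$ independent episodes, each using a policy drawn from a fixed mixture $\lambda$. Given weights $\sigma_h^2:\mathcal S\times\mathcal A\to[H,3H^2]$, write $\sigma_{h,\tau}=\sigma_h(s_h^\tau,a_h^\tau)$ and define
$$\Sigma_{\lambda,h}=\mathbb E^\lambda\frac{\phi_h\phi_h^\top}{\sigma_h^2},\qquad \widehat\Sigma_h=\frac1n\sum_{\tau=1}^n\frac{\phi_h^\tau(\phi_h^{\tau})^\top}{\sigma_{h,\tau}^2},\qquad \widehat\mu_hf=\widehat\Sigma_h^{-1}\frac1n\sum_{\tau=1}^n\frac{\phi_h^\tau f(s^\tau_{h+1})}{\sigma_{h,\tau}^2}.$$
Let $\widehat\zeta$ be the empirical distribution of the initial states.

Let $\mathcal G=K^{-1}\mathbb Z\cap[-H,2H]$. The finite class $\Pi_{\mathcal G}$ consists of the policies that are greedy at each step for $r_h+\phi^\top w_h$, with $w_h\in\mathcal G^d$. Ties are broken in a fixed order.

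*Robust LSVI* (least-squares value iteration) starts from $\widehat V_{H+1}=0$. For $h=H,\dots,1$ it computes
$$\widetilde\nu_{h,i}=\begin{cases}\max_{\alpha\in\mathcal G\cap[0,H]}\{(\widehat\mu_h[\widehat V_{h+1}]_\alpha)_i-\rho_{h,i}\alpha\},&h\in\mathcal H,\\ (\widehat\mu_h\widehat V_{h+1})_i,&h\notin\mathcal H.\end{cases}$$
It rounds $\widetilde\nu_h$ to the nearest $\widehat\nu_h\in\mathcal G^d$ and sets
$$\widehat V_h(s)=\mathrm{clip}_{[0,H]}\big(r_h(s,\pi_h(s))+\phi(s,\pi_h(s))^\top\widehat\nu_h\big).$$
In *optimization mode*, $\pi_h$ is greedy for $r_h+\phi^\top\widehat\nu_h$. In *evaluation mode*, $\pi\in\Pi_{\mathcal G}$ is given, and we denote the output by $\widehat V^\pi$. *Nominal LSVI with reward $u$* is the same procedure with $u$ in place of $r$ and with $\mathcal H=\emptyset$.

### 4.2 A Design for the Noisy Factors

For $N\subseteq[d]$, let $E_N$ be the matrix with columns $\mathbf 1_i$, $i\in N$. For $B\succ0$, define
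$$A_N(B)=B^{-1}E_N\,(E_N^\top B^{-1}E_N)^{-1}E_N^\top B^{-1}=B^{-1/2}QB^{-1/2}, \tag{4.1}$$
where $Q$ is the orthogonal projector onto the range of $B^{-1/2}E_N$. Thus $0\preceq A_N(B)\preceq B^{-1}$.

> **Algorithm 1: Design$(\Pi')$**, for $\Pi'=\Pi$ or $\Pi'\subseteq\Pi_{\mathcal G}$.
>
> 1. Fix $\pi_0\in\Pi'$, run it for $n_0$ episodes, and set $B_{1,h}=\widehat\Sigma_h$. Let $N_h$ index the $j$ largest diagonal entries of $B_{1,h}^{-1}$.
> 2. For $t=1,\dots,T$:
>    - Set $A_{t,h}=A_{N_h}(B_{t,h})$ and $u_{t,h}=\|\phi\|^2_{A_{t,h}}/(T\sigma_h^2)$.
>    - Run $\pi_0$ for $n_0$ new episodes and apply nominal LSVI with reward $u_t$. If $\Pi'=\Pi$, let $\pi_t$ be the policy from optimization mode. Otherwise let $\pi_t$ maximize $\widehat\zeta\widehat V_1^\pi$ over $\Pi'$.
>    - Run $\pi_t$ for $n_0$ new episodes and set $B_{t+1,h}=B_{t,h}+\widehat\Sigma_h/T$.
> 3. Return the mixture $\lambda=\frac12\delta_{\pi_0}+\frac1{2T}\sum_{t=1}^T\delta_{\pi_t}$.

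> **Algorithm 2: Split-VI and Split-Elim.**
>
> 1. If $m\rho H<R_1(K)$, set all radii to zero and continue with $m=0$.
> 2. *Warm-up.* Run any policy for $n_0$ episodes, with weights $\sigma^2\equiv H^2$. Let $\bar V$ be the output of robust LSVI in optimization mode. From now on use the weights
> $$\sigma_h^2=2H+\mathrm{clip}_{[0,H^2]}\big(\phi^\top\widehat\mu_h(\bar V_{h+1}^2)-(\phi^\top\widehat\mu_h\bar V_{h+1})^2\big),$$
> computed from the warm-up data.
> 3. **Split-VI.** Compute $\lambda=\text{Design}(\Pi)$ and draw all remaining episodes from $\lambda$. Return the policy $\widehat\pi$ found by robust LSVI on these episodes.
> 4. **Split-Elim** (instead of step 3). Using the warm-up data, set $\Pi_1=\{\pi\in\Pi_{\mathcal G}:\max_h\|\widehat V_h^\pi-\bar V_h\|_\infty\le3\kappa\}$. For $\ell=1,2,\dots$:
>    - Draw $n_\ell=2^\ell n_0$ episodes from Design$(\Pi_\ell)$.
>    - Compute $\widehat J(\pi)=\widehat\zeta\widehat V_1^\pi$ for $\pi\in\Pi_\ell$ by robust LSVI.
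>    - Set $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:\widehat J(\pi)\ge\max_{\Pi_\ell}\widehat J-2\beta_\ell\}$, where $\beta_\ell=C_1\iota\,(R_0+R_1)(n_\ell)$.

The algorithms stop after $K$ episodes. If a required matrix is singular or $\Pi_1$ is empty, they use an arbitrary policy. Split-VI also returns an arbitrary policy if it runs out of episodes early.

### 4.3 Algorithm Interpretation

**Remark 4.1.** The regression error at a feature $\phi$ will be bounded by a multiple of $\|\phi\|_{A_N(B)}$ plus a coordinatewise term over $i\notin N$. Taking $N=[d]$ gives the usual elliptical width. Taking $N=\emptyset$ gives a width of the form $\sum_i\phi_i\sqrt{(B^{-1})_{ii}}$, as in We-DRIVE-U. Our rate comes from an intermediate choice.

**Remark 4.2.** The design is fixed before the data used for estimation are drawn. We therefore need concentration along only $O(d)$ fixed directions, which avoids the factor $\sqrt d$ of self-normalized bounds.

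## 5 Theoretical Analysis

**Theorem 5.1.** Under Assumptions 3.1–3.3 and (3.1), the policy returned by Split-VI satisfies
$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\le C\iota R^\star+\frac{CdH^7\iota}{\kappa^4K}.$$
The running time is polynomial in $d,H,K,|\mathcal A|$ and independent of $|\mathcal S|$.

**Theorem 5.2.** Under the same conditions, Split-Elim satisfies
$$\mathbb E\,\mathrm{AveSubopt}(K)\le C\iota R^\star+\frac{CdH^7\iota^2}{\kappa^4K}.$$

**Remark 5.3.** For $\kappa=c/d$ we have $R_0(K)\asymp\min\{d^{2/3}H^{3/2},d^{1/2}H^2\}/\sqrt K$, and the first term is the smaller one when $d\le H^3$. The lower-order term is $\widetilde O(d^5H^7/K)$, compared with $\widetilde O(d^{15}H^{13}/K)$ for We-DRIVE-U.

The next theorem shows that the leading term is optimal under the same assumptions.

**Theorem 5.4.** Let $d\ge8$, $H\ge2$, $\kappa\le2^{-12}/d$, $K\ge H^2/\kappa$, $0\le m\le H$ and $m\rho\le1/2$. Let $\rho_{h,i}=\rho$ for $h\le m$ and $\rho_{h,i}=0$ otherwise. For every algorithm, some DRMDP satisfying Assumptions 3.1–3.3 has
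$$\mathbb E\,\mathrm{AveSubopt}(K)\gtrsim R^\star .$$
The same lower bound holds for a policy returned after $K$ episodes.

**Remark 5.5.** Once $K\ge d^2H^{11}\iota^2/\kappa^8$, the upper and lower bounds differ by a factor $O(\iota)$, for both criteria.

Finally, coverage alone does not deliver the rate $R_0$.

**Proposition 5.6.** Under the conditions of Theorem 5.4, there are a policy $\pi_b$ and a family of DRMDPs satisfying Assumptions 3.1–3.3 with the following property. Every policy $\widehat\pi$ computed from $K$ episodes of $\pi_b$ satisfies, on some member of the family,
$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\gtrsim \frac{H^{3/2}}{\sqrt K}\min\Big\{\kappa^{-1},\sqrt{H/\kappa}\Big\}.$$

## 6 Discussion on the Price of Robustness

Table 1 specializes the results to $\kappa=c/d$, $d\le H$ and large $K$.

**Table 1.** Average suboptimality, up to logarithmic factors. Entries marked † follow from He et al. (2023) by ignoring the perturbation.

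| Perturbation | Minimax rate | Earlier upper bound |
|---|---|---|
| none, or $m=H$ and $\rho\le d^{2/3}/\sqrt{HK}$ | $d^{2/3}H^{3/2}/\sqrt K$ | $dH^{3/2}/\sqrt K$ † |
| $m\le\sqrt H$ and any $\rho\le1/(2m)$ | $d^{2/3}H^{3/2}/\sqrt K$ | $d^2H^2/\sqrt K$ (Liu and Xu, 2024a) |
| $m=H$ and $d^{2/3}\le\rho\sqrt{HK}\le d$ | $\rho H^2$ | $dH^{3/2}/\sqrt K$ † |
| $m=H$ and $d/\sqrt{HK}\le\rho\le1/(2H)$ | $dH^{3/2}/\sqrt K$ | $dH^2/\sqrt K$ (We-DRIVE-U) |

In the homogeneous model, the difficulty *increases* by a factor $d^{1/3}$ as $\rho$ grows from $0$ to $1/(2H)$. Under coverage, the rate conjectured by Liu, Wang and Xu (2024) is correct in the last row. It is too large for much smaller radii, and for all $\rho\le1/(2H)$ when $d\gg H$. Their lower bound does not conflict with ours. Its instances have a fixed initial state, so they violate Assumption 3.3.

The last row is also where deliberate exploration stops helping. At a perturbed step, each factor has its own dual variable and must be estimated separately. Our bound for such steps holds for data from any policy. Proposition 5.6 shows that in the first two rows, choosing the data gains a factor $d^{1/3}$.

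## 7 Conclusion

We determined the minimax rate for linear DRMDPs in which every policy explores and the total perturbation is at most $1/2$. For $\kappa=c/d$ and $d\le H^3$, the unperturbed rate scales as $d^{2/3}$, and robustness adds an explicit second term. We did not treat $m\rho\gg1$, where the range of the value function shrinks. We also leave open a polynomial-time algorithm for the average criterion, since Split-Elim enumerates policies and states.

---

## Appendix A. Proof of the Upper Bounds

### A.1 Technical Lemmas

We may assume $K\ge n_0$, since both theorems are trivial otherwise. Constants $C$ in the lemmas do not depend on $C_0$ or $C_1$. Let $\mathbb V_hf(s,a)$ be the variance of $f$ under $P_h^0(\cdot|s,a)$, and put $\epsilon_n=\sqrt{dH\iota/(\kappa n)}$. For every mixture $\lambda$ and $n_0\le n\le K$,
$$\Sigma_{\lambda,h}\succeq\frac{\kappa}{3H^2}\mathbf I,\qquad\widehat\Sigma_h\preceq\frac1H\mathbf I,\qquad H^2\epsilon_n\le\frac\kappa{\sqrt{C_0}},\qquad\frac HK\le\frac\kappa{C_0}. \tag{A.1}$$

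**Lemma A.1 (Concentration).** Fix $\lambda$, the weights, a function class $\mathcal F$ with $\log|\mathcal F|\le5d\iota$, and sets $X_h\subset\mathbb R^d$ with $|X_h|\le3d$. Draw $n\ge n_0$ episodes from $\lambda$. With probability at least $1-K^{-2}$, the following hold for all $h$.

(a) $\frac12\Sigma_{\lambda,h}\preceq\widehat\Sigma_h\preceq2\Sigma_{\lambda,h}$.

(b) For $f\in\mathcal F$, both $\|(\widehat\mu_h-\mu_h)f\|_\infty$ and $|(\widehat\zeta-\zeta)f|$ are at most $C\|f\|_\infty\epsilon_n$.

(c) If $\sigma_h^2\ge\mathbb V_hV^\star_{h+1}$, then for $x\in X_h$ and $\alpha\in\mathcal G\cap[0,H]$,
$$|x^\top(\widehat\mu_h-\mu_h)[V^\star_{h+1}]_\alpha|\le C\|x\|_{\Sigma_{\lambda,h}^{-1}}\sqrt{\iota/n}.$$

**The good event.** We apply Lemma A.1 to each completed data set, conditionally on the past. The reward used with a data set is fixed before it is drawn. Any $\widehat V_h$ that LSVI can produce is then determined by the mode and at most two vectors in $\mathcal G^d$.

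Let $\mathcal F$ contain $V^2$, $[V]_\alpha$ and $[V]_\alpha-[V_h^\star]_\alpha$, for every $h$, every possible value $V$ of $\widehat V_h$, and every $\alpha\in\mathcal G\cap[0,H]$. Then $|\mathcal F|\le12H|\mathcal G|^{2d+1}\le e^{5d\iota}$. Let $X_h$ contain the unit vectors. For data drawn from the output of Design, add the at most $2d$ vectors specified in Section B.5, which depend only on the past.

There are at most $K$ data sets, so all conclusions hold together with probability at least $1-1/K$. We work on this event from now on. Its complement adds at most $H/K$ to either criterion.

**Lemma A.2 (Error propagation).** Consider a run of LSVI with rewards in $[0,1]$ and output $(\pi,\widehat V)$. Let $\nu$, $V^\pi$, $V^\star$ and $\pi^\star$ refer to the problem that the run solves, and put $e_h=\widehat\nu_h-\nu_h(\widehat V_{h+1})$. Then $\|\widehat\nu_h-\widetilde\nu_h\|_\infty\le1/K$ and
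$$|\widehat V_h-V_h^\pi|(s)\le\mathbb E^\pi\Big[\sum_{t\ge h}|\phi_t^\top e_t|\ \Big|\ s_h=s\Big]\le\kappa .$$
In optimization mode, $(V_h^\star-\widehat V_h)(s)$ satisfies the same bounds with $\pi^\star$ in place of $\pi$. In that mode, $\|\widehat V_h-V_h^\star\|_\infty\le\kappa$ and $\pi$ is $2\kappa$-optimal.

**Lemma A.3 (Variance budget).** The weights of Algorithm 2 satisfy $\sigma_h^2\ge\mathbb V_hV_{h+1}^\star$. For every mixture $\lambda$, the numbers $v_h(\lambda)=\mathbb E^\lambda\sigma_h^2(s_h,a_h)$ satisfy
$$\sum_hv_h(\lambda)\le7H^2,\qquad\operatorname{tr}\Sigma_{\lambda,h}^{-1}\le v_h(\lambda)/\kappa^2 .$$

**Lemma A.4 (Partial elliptical potential).** Let $B_{t+1}=B_t+D_t$ with $0\preceq D_t\preceq B_t$. Suppose $B_1\succeq a\mathbf I$ and $B_{T+1}\preceq b\mathbf I$, where $a>0$. For every nonempty $N\subseteq[d]$,
$$\sum_{t=1}^T\operatorname{tr}\big(A_N(B_t)D_t\big)\le2|N|\log(b/a).$$

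For $N=[d]$ this is the usual potential lemma (Abbasi-Yadkori et al., 2011).

**Lemma A.5 (Design).** Draw $n\ge n_0$ episodes from $\lambda=\text{Design}(\Pi')$, and let $\xi_h=(\widehat\mu_h-\mu_h)V^\star_{h+1}$. Simultaneously for all $\pi\in\Pi'$,
$$\sum_h\mathbb E^\pi|\phi_h^\top\xi_h|\le C\iota R_0(n).$$

**Lemma A.6 (Total error).** On the data of Lemma A.5, consider any run of robust LSVI with $\max_h\|\widehat V_h-V_h^\star\|_\infty\le6\kappa$. For all $\pi\in\Pi'$,
$$\sum_h\mathbb E^\pi|\phi_h^\top e_h|\le C\iota\,(R_0+R_1)(n).$$

### A.2 Proof of Theorem 5.1

By (3.2) and induction, the nominal value of any policy exceeds its robust value by an amount in $[0,m\rho H]$. Setting the radii to zero therefore costs at most $m\rho H$ and removes the term $R_1$. For both theorems it now suffices to ignore step 1 and prove the bound with $(R_0+R_1)(K)$ in place of $R^\star$.

The warm-up and Design use $K_0=(2T+2)n_0=O(dH^6\iota/\kappa^4)$ episodes. If $K<2K_0$, the claim follows from $\mathrm{SubOpt}\le H$. Otherwise the final data set has $n\ge K/2$ episodes. By Lemma A.2, $\|\widehat V_h-V_h^\star\|_\infty\le\kappa$ and
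$$\mathrm{SubOpt}(\widehat\pi)\le\sum_h\mathbb E^{\pi^\star}|\phi_h^\top e_h|+\sum_h\mathbb E^{\widehat\pi}|\phi_h^\top e_h|.$$
Lemma A.6 with $\Pi'=\Pi$ bounds both sums.

Split-VI evaluates its functions only at sampled states. It uses $d\times d$ linear algebra and maxima over $\mathcal A$ and $\mathcal G$, which gives the running time. ∎

### A.3 Proof of Theorem 5.2

Let $\pi^\circ\in\Pi_{\mathcal G}$ be obtained by rounding the vectors $\nu_h(V^\star_{h+1})$. Its actions maximize $Q^\star$ within $1/K$, so (3.2) gives $\|V_h^{\pi^\circ}-V_h^\star\|_\infty\le H/K\le\kappa$. Lemma A.2 then shows that $\pi^\circ\in\Pi_1$. It also shows that every $\pi\in\Pi_1$ has $\|V_h^\pi-V_h^\star\|_\infty\le5\kappa$. Hence every later robust evaluation of such a policy satisfies the hypothesis of Lemma A.6.

In phase $\ell$, for $\pi\in\Pi_\ell$,
$$\widehat J(\pi)-J(\pi)=(\widehat\zeta-\zeta)V_1^\star+(\widehat\zeta-\zeta)(\widehat V_1^\pi-V_1^\star)+\zeta(\widehat V_1^\pi-V_1^\pi).$$
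The first term does not depend on $\pi$. The second has absolute value at most $C\kappa\epsilon_{n_\ell}\le C\iota R_0(n_\ell)$. Lemmas A.2 and A.6 bound the third. Thus, for large $C_1$, the estimates are accurate within $\beta_\ell$ up to a common shift.

Consequently the best policy in $\Pi_1$ is never eliminated, and every policy in $\Pi_{\ell+1}$ has suboptimality at most $4\beta_\ell+H/K$. The mixture in phase $\ell$ is supported on $\Pi_\ell$. Charge $H$ for each episode of the warm-up, of the first phase, and of the $O(\iota)$ calls to Design. Then
$$\sum_k\mathrm{SubOpt}(\pi^k)\le C\iota HK_0+H+\sum_{\ell\ge2:\ n_{\ell-1}\le K}4n_\ell\beta_{\ell-1}.$$
The last sum is geometric and is $O(\iota K(R_0+R_1)(K))$. Dividing by $K$ completes the proof. ∎

## Appendix B. Proof of the Technical Lemmas

### B.1 Proof of Lemma A.1

Fix $h$ and write $\Sigma=\Sigma_{\lambda,h}$. The matrices $\sigma_h^{-2}\Sigma^{-1/2}\phi_h\phi_h^\top\Sigma^{-1/2}$ have mean $\mathbf I$ and norm at most $3H/\kappa$. Lemma D.1 gives (a).

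Condition on $(s_h^\tau,a_h^\tau)_{\tau\le n}$, and suppose (a) holds at step $h$. By Assumption 3.1,
$$x^\top(\widehat\mu_h-\mu_h)f=\sum_\tau c_\tau\varepsilon_\tau,\qquad c_\tau=\frac{x^\top\widehat\Sigma_h^{-1}\phi_h^\tau}{n\sigma_{h,\tau}^2},\qquad\sum_\tau c_\tau^2\sigma_{h,\tau}^2=\frac{\|x\|^2_{\widehat\Sigma_h^{-1}}}n\le\frac{2\|x\|_{\Sigma^{-1}}^2}n,$$
where the variables $\varepsilon_\tau=f(s_{h+1}^\tau)-P_h^0f(s_h^\tau,a_h^\tau)$ are independent and centered.

For $x=\mathbf 1_i$, (A.1) gives $\sum_\tau c_\tau^2\le6H/(\kappa n)$. Hoeffding's inequality and a union bound prove (b). The claim for $\widehat\zeta$ is a direct application of the same inequality.

For (c), truncation is 1-Lipschitz and so does not increase variance. Hence $\operatorname{Var}\varepsilon_\tau\le\sigma_{h,\tau}^2$. Also $|\varepsilon_\tau|\le H\le\sigma^2_{h,\tau}$, so
$$|c_\tau\varepsilon_\tau|\le2\|x\|_{\Sigma^{-1}}\sqrt{3H^2/\kappa}\,/\,n.$$
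Bernstein's inequality and a union bound give $C\|x\|_{\Sigma^{-1}}\big(\sqrt{\iota/n}+\iota H/(\sqrt\kappa\, n)\big)$. The first term dominates because $n\ge H^2\iota/\kappa$. ∎

### B.2 Proof of Lemma A.2

The objective defining $\nu_{h,i}$ is 1-Lipschitz in $\alpha$. By Lemma A.1(b) and (A.1),
$$\|\widetilde\nu_h-\nu_h(\widehat V_{h+1})\|_\infty\le CH\epsilon_n+1/K\le\kappa/(2H).$$
So $\widetilde\nu_h\in[-H,2H]^d$, rounding changes it by at most $1/K$, and $\|e_h\|_\infty\le\kappa/H$.

True values lie in $[0,H]$, so clipping cannot increase the error. By (3.2), at $a=\pi_h(s)$,
$$|\widehat V_h-V_h^\pi|(s)\le|\phi(s,a)^\top e_h|+P_h^0|\widehat V_{h+1}-V^\pi_{h+1}|(s,a).$$
In optimization mode, comparing the greedy action with $a=\pi_h^\star(s)$ gives
$$(V_h^\star-\widehat V_h)_+(s)\le|\phi(s,a)^\top e_h|+P_h^0(V^\star_{h+1}-\widehat V_{h+1})_+(s,a).$$
Unroll both recursions and use $\|\phi\|_1=1$. The last two claims follow from $V^\pi\le V^\star$. ∎

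### B.3 Proof of Lemma A.3

**Weights.** By Lemma A.1(b), the warm-up variance estimate is within $CH^2\epsilon_{n_0}\le H$ of $\mathbb V_h\bar V_{h+1}$. By Lemma A.2, the standard deviations of $\bar V_{h+1}$ and $V^\star_{h+1}$ differ by at most $\kappa\le1$. Their sum is at most $H$, so the two variances differ by at most $H$. Therefore
$$\mathbb V_hV^\star_{h+1}\le\sigma_h^2\le\mathbb V_hV^\star_{h+1}+4H.$$

**Total variance.** Along a trajectory from $\lambda$, put $Y_h=V_h^\star(s_h)$ and $Z_h=P_h^0V^\star_{h+1}(s_h,a_h)$. By (3.2), $Y_h-Z_h\ge-\rho H$ for $h\in\mathcal H$, and $Y_h-Z_h\ge0$ otherwise. Since $Y_{H+1}=0$ and $\mathbb EZ_h=\mathbb EY_{h+1}$,
$$\sum_h\mathbb E\,\mathbb V_hV^\star_{h+1}=\sum_h\mathbb E[Y_{h+1}^2-Z_h^2]\le\sum_h\mathbb E[Y_h^2-Z_h^2]\le2H\sum_h\mathbb E(Y_h-Z_h)_+ .$$
The last sum is at most $\mathbb EY_1+m\rho H\le3H/2$. Hence $\sum_hv_h(\lambda)\le3H^2+4H^2$.

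**Trace.** Let $\Lambda=\mathbb E^\lambda\phi_h\phi_h^\top$ and $\Gamma=\mathbb E^\lambda\sigma_h^2\phi_h\phi_h^\top$. The second-moment matrix of $(\phi_h/\sigma_h,\ \sigma_h\phi_h)$ is positive semidefinite. Its Schur complement gives $\Lambda\Sigma_{\lambda,h}^{-1}\Lambda\preceq\Gamma$. Thus
$$\operatorname{tr}\Sigma_{\lambda,h}^{-1}\le\operatorname{tr}(\Lambda^{-1}\Gamma\Lambda^{-1})\le\kappa^{-2}\operatorname{tr}\Gamma\le v_h(\lambda)/\kappa^2.\qquad∎$$

### B.4 Proof of Lemma A.4

Apply the inequality $(1+x)^{-1}\le1-x/2$, valid on $[0,1]$, to $B_t^{-1/2}D_tB_t^{-1/2}$. This gives
$$B_{t+1}^{-1}\preceq B_t^{-1}-\tfrac12B_t^{-1}D_tB_t^{-1}.$$
Put $G_t=E_N^\top B_t^{-1}E_N$. Using $\log\det X\le\operatorname{tr}(X-\mathbf I)$ with $X=G_t^{-1/2}G_{t+1}G_t^{-1/2}$,
$$\log\frac{\det G_{t+1}}{\det G_t}\le-\tfrac12\operatorname{tr}\big(G_t^{-1}E_N^\top B_t^{-1}D_tB_t^{-1}E_N\big)=-\tfrac12\operatorname{tr}\big(A_N(B_t)D_t\big).$$
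Sum over $t$, and use $\det G_1\le a^{-|N|}$ and $\det G_{T+1}\ge b^{-|N|}$. ∎

### B.5 Proof of Lemma A.5

**Step 1: one round covers every policy.** By (A.1) and Lemma A.1(a),
$$B_{1,h}\succeq\frac\kappa{6H^2}\mathbf I,\qquad B_{T+1,h}\preceq\frac2H\mathbf I,\qquad D_{t,h}:=B_{t+1,h}-B_{t,h}\preceq\frac1{HT}\mathbf I\preceq B_{1,h}.$$
In particular $u_{t,h}\in[0,1]$. The nominal value of $\pi$ for reward $u_t$ is
$$U_t(\pi)=\frac1T\sum_h\operatorname{tr}(A_{t,h}\Sigma_{\pi,h}).$$
By Lemmas A.2 and A.1(b), $\pi_t$ maximizes $U_t$ over $\Pi'$ within $4\kappa$, in either mode.

Since $\Sigma_{\pi_t,h}/T\preceq2D_{t,h}$, Lemma A.4 gives $\sum_tU_t(\pi_t)\le4jH\log(12H/\kappa)$. Fix a round $t$ that minimizes $U_t(\pi_t)$. For all $\pi\in\Pi'$,
$$\sum_h\operatorname{tr}(A_{t,h}\Sigma_{\pi,h})\le4jH\log(12H/\kappa)+4\kappa T\le CjH\iota. \tag{B.1}$$

**Step 2: splitting the error.** Fix $h$. Write $B=B_{t,h}$, and let $Q$ be the projector in (4.1) for $N=N_h$. Lemma A.1(a) gives $\Sigma_{\lambda,h}\succeq B_{T+1,h}/4\succeq B/4$. Decompose
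$$\phi^\top\xi_h=(QB^{-1/2}\phi)^\top(QB^{1/2}\xi_h)+\sum_i\phi_i\,x_i^\top\xi_h,\qquad x_i=B^{1/2}(\mathbf I-Q)B^{-1/2}\mathbf 1_i.$$
Let $q_1,\dots,q_j$ be an orthonormal basis of the range of $Q$. The additional vectors in $X_h$ are the $B^{1/2}q_l$ and the $x_i$. They are determined before the $n$ episodes are drawn.

Since $\|B^{1/2}q_l\|_{B^{-1}}=1$, Lemma A.1(c) with $\alpha=H$ gives
$$\|QB^{1/2}\xi_h\|_2\le C\sqrt{j\iota/n}.$$
For $i\in N_h$ we have $x_i=0$. For $i\notin N_h$, the choice of $N_h$ and Lemma A.3 give
$$\|x_i\|^2_{B^{-1}}\le(B^{-1})_{ii}\le(B_{1,h}^{-1})_{ii}\le\frac{\operatorname{tr}B_{1,h}^{-1}}j\le\frac{2v_h(\pi_0)}{j\kappa^2}.$$
Applying Lemma A.1(c) again, every $\phi$ in the simplex satisfies
$$|\phi^\top\xi_h|\le C\sqrt{\frac\iota n}\Big(\sqrt j\,\|\phi\|_{A_{t,h}}+\frac{\sqrt{v_h(\pi_0)}}{\kappa\sqrt j}\Big), \tag{B.2}$$
where the second term is absent if $j=d$.

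**Step 3: summation.** By Cauchy–Schwarz, Lemma A.3 and (B.1),
$$\sum_h\mathbb E^\pi\|\phi_h\|_{A_{t,h}}\le\Big(\sum_hv_h(\pi)\Big)^{1/2}\Big(\sum_h\operatorname{tr}(A_{t,h}\Sigma_{\pi,h})\Big)^{1/2}\le CH^{3/2}\sqrt{j\iota}.$$
Similarly, $\sum_h\sqrt{v_h(\pi_0)}\le\sqrt7H^{3/2}$. If $j<d$, then $j\ge\kappa^{-2/3}$, so $1/(\kappa\sqrt j)\le j$. Summing (B.2) therefore gives the bound $C\iota jH^{3/2}/\sqrt n$, and $j\le2\min\{d,\kappa^{-2/3}\}$.

Finally, Lemma A.1(c) for the unit vectors and (A.1) give $\|\xi_h\|_\infty\le CH\sqrt{\iota/(\kappa n)}$. Summing over $h$ yields the third term in the minimum defining $R_0$. ∎

### B.6 Proof of Lemma A.6

By Lemma A.1(b) and $d\kappa\le1$, for every $\alpha\in\mathcal G\cap[0,H]$,
$$\big\|(\widehat\mu_h-\mu_h)([\widehat V_{h+1}]_\alpha-[V^\star_{h+1}]_\alpha)\big\|_\infty\le C\kappa\epsilon_n\le C\sqrt{H\iota/n}.$$
The two discretizations add at most $2/K$. Over all $H$ steps, these errors total at most $C\iota R_0(n)$.

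Up to these errors, $e_h=\xi_h$ for $h\notin\mathcal H$, and Lemma A.5 applies.

For $h\in\mathcal H$, and up to the same errors, $\|e_h\|_\infty$ is at most
$$\max_{\alpha\in\mathcal G\cap[0,H]}\|(\widehat\mu_h-\mu_h)[V^\star_{h+1}]_\alpha\|_\infty\le C\sqrt{\frac\iota n}\min\Big\{\frac{\sqrt{v_h(\lambda)}}\kappa,\frac H{\sqrt\kappa}\Big\}.$$
Here we used Lemma A.1(c), Lemma A.3 and (A.1). Since $\sum_{h\in\mathcal H}\sqrt{v_h(\lambda)}\le\sqrt{7m}\,H$, these steps contribute at most $C\iota R_1(n)$. ∎

## Appendix C. Proof of the Minimax Lower Bound

As in Zhou et al. (2021) and Liu, Wang and Xu (2024), we hide sign vectors in the probabilities of entering an absorbing state. We add probe states that ensure coverage while revealing little about the signs. Within each family, all instances have the same features and rewards. The integer $j$ is chosen afresh in this appendix.

### C.1 Construction of Hard Instances

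**Common structure.** The $d$ coordinates consist of three special ones $\mathsf f,\mathsf g,\mathsf n$, a set $\mathcal I$ of $k\le d-4$ *signal* coordinates, and at least one *padding* coordinate. The states are:

- $s_f$ and $s_g$, with features $\mathbf 1_{\mathsf f}$ and $\mathbf 1_{\mathsf g}$;
- a decision state $x$, the only state whose feature depends on the action;
- a probe $y_i$ for each $i\notin\{\mathsf f,\mathsf g\}$, with feature $(\mathbf 1_i+\mathbf 1_{\mathsf n})/2$ if $i\in\mathcal I$ and $\mathbf 1_i$ otherwise.

Call $x$ and the probes *live*. Define a distribution $\eta$ on live states by $\eta(y_{\mathsf n})=64k\kappa$ and $\eta(y_i)=64\kappa$ for the other probes, with the remaining mass on $x$. Then $\eta(x)\ge31/32$. Put $\zeta=(1-2\kappa)\eta+\kappa\delta_{s_f}+\kappa\delta_{s_g}$.

For an *exit state* $z\in\{s_f,s_g\}$, let
$$\mu_{h,\mathsf f}=\delta_{s_f},\qquad\mu_{h,\mathsf g}=\delta_{s_g},\qquad\mu_{h,i}=(1-p_{h,i})\eta+p_{h,i}\delta_z\quad\text{for the other }i.$$
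Only the first $M\le H/2$ steps are active: $p_{h,i}=0$ for $h>M$.

Let $w=128k\kappa$ be the mass of the probes that use coordinate $\mathsf n$. At active steps set
$$p_{h,\mathsf n}=q:=\tfrac1{16}\min\{1,\ 1/(Mw)\}.$$
Suppose $\bar p$ bounds all the other $p_{h,i}$. Then a state drawn from $\eta$ exits in one step with probability at most $\bar p+wq$, and $Mwq\le1/16$.

Each family is indexed by $\omega\in\{\pm1\}^{M\times j}$.

**Family I.** Let $z=s_f$, and give reward 1 to every state except $s_f$, so that $\theta_{h,i}=1$ for $i\ne\mathsf f$ and $\theta_{h,\mathsf f}=0$. Put
$$M=\lfloor H/2\rfloor,\qquad j=\min\{\lfloor(d-4)/2\rfloor,\lfloor\kappa^{-2/3}\rfloor\},\qquad p=\frac1{32H},\qquad\Delta=\frac{\min\{j\sqrt p,\sqrt{q/\kappa}\}}{64\sqrt K}.$$
Let $\mathcal I=[j]\times\{\pm1\}$ and $\mathcal A=\{\pm1\}^j\cup\{\mathbf 0\}$. For $a\ne\mathbf 0$ and $h\le M$, set
$$\phi(x,a)=\frac1j\sum_{l=1}^j\mathbf 1_{(l,a_l)},\qquad p_{h,(l,b)}=p-b\,\omega_{h,l}\Delta .$$
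Padding coordinates have $p_{h,i}=p+\Delta$, and $\phi(x,\mathbf 0)$ is a padding unit vector. Since $K\ge H^2/\kappa$, we have $\Delta\le p/2$. The total exit probability is at most $3Mp/2+1/16\le11/128$.

**Family II** (for $m\ge1$). Let $z=s_g$, $\theta_h=\mathbf 1_{\mathsf g}$, $M=\lceil m/4\rceil$ and $j=1$. Let $\mathcal I=\{\uparrow,\downarrow\}\times\{\pm1\}$ and $\mathcal A=\{\pm1\}$, and put
$$\phi(x,a)=\tfrac12\big(\mathbf 1_{(\uparrow,a)}+\mathbf 1_{(\downarrow,a)}\big),\qquad\Delta=\min\Big\{\frac\rho2,\ \frac1{64}\sqrt{\frac q{\kappa K}}\Big\}.$$
For $h\le M$, the pair $(p_{h,(\uparrow,a)},p_{h,(\downarrow,a)})$ equals $(\rho+\Delta,\rho-\Delta)$ if $a=\omega_h$, and $(\rho,\rho)$ otherwise. Padding coordinates have $p_{h,i}=0$.

The two actions thus have identical nominal transitions. We may take $\bar p=3\rho/2$, and $(M-1)\rho\le1/8$. The total exit probability is at most $3/4+1/16$.

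**Coverage.** In both families, under any policy, $s_h$ is live with probability at least $1/8$. Conditionally on being live, it has law $\eta$. Hence for every $u\in\mathbb R^d$,
$$\mathbb E^\pi(u^\top\phi_h)^2\ge\kappa\Big(u_{\mathsf f}^2+u_{\mathsf g}^2+8\sum_{\text{padding}}u_i^2+2\sum_{i\in\mathcal I}(u_i+u_{\mathsf n})^2+8k\,u_{\mathsf n}^2\Big)\ge\kappa\|u\|_2^2 .$$
The last step uses $u_i^2\le2(u_i+u_{\mathsf n})^2+2u_{\mathsf n}^2$. So Assumptions 3.1–3.3 hold.

### C.2 Reduction to Sign Estimation

**Lemma C.1.** In both families, every policy satisfies
$$\mathrm{SubOpt}(\pi)\ge\frac38\cdot\frac{\Delta H}{32j}\sum_{h\le M}\sum_{l\le j}\ \Pr_{a\sim\pi_h(x)}(a_l\ne\omega_{h,l}).$$

*Proof.* Let $P^\star$ be a kernel in the uncertainty set that attains the worst case for $V^\star$. Then $Q_h^\star-Q_h^\pi\ge P_h^\star(V^\star_{h+1}-V^\pi_{h+1})$. Unrolling gives
$$\mathrm{SubOpt}(\pi)\ge\sum_h\mathbb E^{\pi,P^\star}\big[V_h^\star(s_h)-Q_h^\star(s_h,a_h)\big],$$
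and every term is nonnegative.

Each perturbed step changes the law of the trajectory by at most $\rho$ in TV. For $h\le M$, the probability of $s_h=x$ under $(\pi,P^\star)$ is therefore at least
$$1-2\kappa-\tfrac1{32}-\tfrac{11}{128}-\tfrac12\quad\text{(Family I)},\qquad 1-2\kappa-\tfrac1{32}-\tfrac3{16}-\tfrac1{16}-\tfrac18\quad\text{(Family II)}.$$
Both numbers are at least $3/8$. It remains to show that each wrong coordinate lowers $Q^\star_h(x,a)$ by at least $\Delta H/(32j)$.

Fix $h\le M$, write $V=V^\star_{h+1}$, and let $\rho_h$ be the radius at step $h$. A factor with exit probability $t$ has robust value
$$F(t)=\max_{\alpha\in[0,H]}\big\{(1-t)\,\eta[V]_\alpha+t[V(z)]_\alpha-\rho_h\alpha\big\}.$$

*Family I.* Here $V(z)=0$. Using the maximizer for $p+\Delta$ in both objectives gives
$$F(p-\Delta)-F(p+\Delta)\ge2\Delta F(p+\Delta).$$
Now $F(p+\Delta)$ is the worst-case future reward after playing $\mathbf 0$ at $x$. Under any admissible kernel, the fail state is then reached with probability at most $11/128+1/2$. So $F(p+\Delta)\ge\frac{53}{128}(H-h)\ge H/5$. Each wrong coordinate costs at least $2\Delta H/(5j)$. The action $\mathbf 0$ has the same value as an action with all coordinates wrong.

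*Family II.* Let $G=V(s_g)$, let $W=\eta V$, and let $L$ be the largest value of $V$ on live states. We have $G\ge(H-h)(1-m\rho)\ge(H-h)/2$.

From any live state at step $h+1$, the nominal probability of reaching $s_g$ is at most $(M-1)\bar p+q+Mwq\le5/16$. Robust values are at most nominal values, so $L\le\frac5{16}(H-h)$. Thus $G-L\ge3H/32$.

Taking $\alpha=G$ and $\alpha=L$ respectively gives
$$F(\rho+\Delta)\ge(1-\rho-\Delta)W+\Delta G,\qquad F(\rho-\Delta)\ge(1-\rho+\Delta)W-\Delta L.$$
Also $F(\rho)\le(1-\rho)W$, because $[G]_\alpha\le\alpha$. The wrong action therefore costs at least $\Delta(G-L)/2\ge\Delta H/32$. ∎

### C.3 Proof of Theorem 5.4

Suppose $\omega$ and $\omega'$ differ in one entry, at step $h$. Their nominal kernels differ only in exit probabilities at that step. By the chain rule, the KL divergence between the laws of $K$ episodes is a sum of expected Bernoulli divergences. We use $\mathrm{kl}(a,b)\le2(a-b)^2/b$ for $b\le1/2$.

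In Family I, the exit probability at $x$ changes by at most $2\Delta/j$ and lies in $[p/2,1/2]$. At two probes it changes by $\Delta$ and lies in $[q/2,1/2]$. For every algorithm,
$$\mathrm{KL}\le K\Delta^2\Big(\frac{16}{j^2p}+\frac{512\kappa}q\Big)\le\frac12. \tag{C.1}$$
In Family II, nothing changes at $x$. At four probes the exit probability changes by $\Delta/2$ and lies in $[q/2,1/2]$. Hence $\mathrm{KL}\le256K\kappa\Delta^2/q\le1/2$.

Let $\pi$ be any policy computed from at most $K$ episodes, and let $\omega$ be uniform. By Lemma D.2, each probability in Lemma C.1 has expectation at least $1/4$. Therefore
$$\mathbb E\,\mathrm{SubOpt}(\pi)\gtrsim MH\Delta.$$
This applies to a returned policy and to each $\pi^k$, and hence to their average. Some fixed $\omega$ attains at least the mean.

In Family I, $q\asymp\min\{1,1/(Hj\kappa)\}$, so
$$MH\Delta\asymp\frac{H^{3/2}}{\sqrt K}\min\Big\{j,\ \sqrt{H/\kappa},\ \frac1{\kappa\sqrt j}\Big\}\asymp R_0(K).$$
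The last step uses $j\le\kappa^{-2/3}$ and $j\asymp\min\{d,\kappa^{-2/3}\}$.

In Family II, $q\asymp\min\{1,1/(m\kappa)\}$, so $MH\Delta\asymp\min\{m\rho H,R_1(K)\}$. The larger of the two rates is at least $R^\star/2$. ∎

### C.4 Proof of Proposition 5.6

Use Family I with $j=1$ and $\Delta=\frac1{64}\sqrt{q/(\kappa K)}$. We still have $\Delta\le p/2$, so the coverage calculation and Lemma C.1 apply. Let $\pi_b$ always play $\mathbf 0$.

Transitions from $x$ now carry no information about $\omega$. The first term of (C.1) disappears, and the divergence remains at most $1/2$. The same argument gives the lower bound
$$MH\Delta\asymp H^{3/2}K^{-1/2}\min\{\kappa^{-1},\sqrt{H/\kappa}\}.\qquad∎$$

## Appendix D. Auxiliary Lemmas

**Lemma D.1** (Tropp, 2012, Theorem 1.1). Let $X_1,\dots,X_n$ be independent positive semidefinite $d\times d$ matrices with $\mathbb EX_\tau=\mathbf I$ and $\|X_\tau\|\le b$. Then $\frac12\mathbf I\preceq\frac1n\sum_\tau X_\tau\preceq2\mathbf I$ with probability at least $1-2de^{-n/(8b)}$.

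**Lemma D.2** (from Pinsker's inequality). If $\mathrm{KL}(P\|P')\le1/2$, then $P(\mathcal E)+P'(\mathcal E^c)\ge1/2$ for every event $\mathcal E$.
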